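# A short proof that Birkhoff interpolation models are fully quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quadratic models that interpolate an arbitrary mixture of function values and partial derivatives of order at most two. Larson, Menickelly, and Toler showed that such models are fully quadratic, with explicit constants, whenever the data are poised. We give a short proof of their theorem, with smaller constants. The proof treats all derivative orders together and uses only the mean value inequality and the norm of the inverse interpolation matrix. An example shows that the constants are optimal up to an absolute factor.

**Keywords.** Birkhoff interpolation, fully quadratic models, derivative-free optimization

**MSC codes.** 41A05, 65D05, 90C56

## 1 Introduction

This note concerns the accuracy of the local models used to minimize a function $f$ of $n$ variables when only some of its derivatives can be evaluated. Second-order trust-region theory asks for *fully quadratic* models, whose errors in value, gradient, and Hessian on a ball of radius $\Delta$ are of order $\Delta^3$, $\Delta^2$, and $\Delta$.

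Conn, Scheinberg, and Vicente proved such bounds for models that interpolate function values [5, Theorem 3.16]. Larson, Menickelly, and Toler extended them to Birkhoff data, in which each condition prescribes one value or one partial derivative at one point [6, Theorem 12]. Their proof expands $f$ about an arbitrary point of the trust region and derives a separate identity for each derivative order. It then eliminates the error in the function value, changes unknowns, and assembles a second linear system. That system is rescaled and related to the interpolation matrix by block inversion, and the error in the function value is recovered at the end.

The ideas we use instead have a long history. Estimating an interpolation error by rescaling and subtracting a polynomial is classical; see Bramble and Hilbert [1] and Ciarlet and Raviart [4]. Narcowich, Ward, and Wendland bound an interpolation error by regarding it simply as a smooth function with many zeros [7]. We take the same view.

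The closest arguments in derivative-free optimization work at the model center. For linear interpolation, Chaudhry and Scheinberg bound the gradient error at the center and deduce accuracy on the ball [2, Lemma 2.11 and Theorem 4.3]. Roberts bounds the values of the difference between the model and a Taylor polynomial, and a separate lemma then converts these into derivative bounds [8, Section 5]; see also [3, Theorem 17]. Those results concern function-value data. The present proof covers Birkhoff data and needs no conversion lemma, because it reads the derivative errors directly from a coefficient vector.

Our contribution is to arrange these ideas so that one elementary estimate, used twice, proves the whole theorem of [6], including its constants. The first use bounds the error at the center, and the second carries that bound to the trust region. There are no cases and no auxiliary matrix, and none of the cited results is used in the proof.

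Sections 2 and 3 fix the notation and the setting. Section 4 contains the proof. Section 5 gives an example concerning the size of the constants, and Section 6 concludes.

## 2 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\mathcal B(\mathbf x,\rho)$ for a closed ball. For a scalar-, vector-, or matrix-valued function $F$, we let $\|F\|_\rho$ be the maximum of $\|F(\mathbf x)\|$ over $\mathcal B(\mathbf 0,\rho)$. A multi-index $\boldsymbol\alpha$ specifies the partial derivative $\partial^{\boldsymbol\alpha}$, which has order $|\boldsymbol\alpha|$.

The natural basis of the quadratic polynomials is
$$
\boldsymbol\phi(\mathbf x)=\big[\,1,\ x_1,\dots,x_n,\ \tfrac12x_1^2,\ x_1x_2,\dots,x_{n-1}x_n,\ \tfrac12x_n^2\,\big]^T .
$$
It has $q+1=(n+1)(n+2)/2\ge3$ entries. If $p=\mathbf v^T\boldsymbol\phi$, then $\mathbf v$ lists $p(\mathbf 0)$, $\nabla p(\mathbf 0)$, and the upper triangle of $\nabla^2p$. Since the spectral norm is at most the Frobenius norm,
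$$
|p(\mathbf 0)|\le\|\mathbf v\|,\qquad \|\nabla p(\mathbf 0)\|\le\|\mathbf v\|,\qquad \|\nabla^2p\|\le\sqrt2\,\|\mathbf v\|. \tag{1}
$$

## 3 Background

We recall the setting of [6, Section 3].

### 3.1 Birkhoff Interpolation

Fix a center $\mathbf y^0$ and a radius $\Delta>0$. The interpolation data are pairs $D=\{(\mathbf y^i,\boldsymbol\alpha^i)\mid i=0,\dots,q\}$ with $|\boldsymbol\alpha^i|\le2$. The points $Y=\{\mathbf y^0,\dots,\mathbf y^q\}$ need not be distinct. A *Birkhoff interpolation model* of $f$ is a polynomial $m$ of degree at most two with
$$
\partial^{\boldsymbol\alpha^i}m(\mathbf y^i)=\partial^{\boldsymbol\alpha^i}f(\mathbf y^i),\qquad i=0,\dots,q. \tag{2}
$$
We let $n_\ell$ count the conditions of order $\ell$, so that $n_0+n_1+n_2=q+1$.

### 3.2 Assumptions

We need only the following property of $f$.

**Assumption 1.** The function $f$ is twice continuously differentiable on $\mathcal B(\mathbf y^0,\Delta)$, and $\nabla^2f$ is Lipschitz continuous there with constant $L>0$.

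The hypotheses of [6, Theorem 12] imply this with $L=L_{\nabla^2f}$. There, the Hessian is Lipschitz on the union of the balls of radius $\Delta_{\max}$ centered in a sublevel set, $\mathbf y^0$ lies in that sublevel set, and $\Delta\le\Delta_{\max}$.

### 3.3 The Normalized Interpolation Matrix

Let $\Delta(Y)=\max_i\|\mathbf y^i-\mathbf y^0\|$, with the convention $\Delta(Y)=\Delta$ if all the points coincide. The normalized points and the normalized interpolation matrix $\hat{\mathbf M}$ are given by
$$
\hat{\mathbf y}^i=\frac{\mathbf y^i-\mathbf y^0}{\Delta(Y)}\in\mathcal B(\mathbf 0,1),\qquad \hat M_{ij}=(\partial^{\boldsymbol\alpha^i}\phi_j)(\hat{\mathbf y}^i).
$$
The data are *poised* if $\hat{\mathbf M}$ is invertible. In that case (2) determines $m$, and we set
$$
K=\sqrt{q+1}\;\|\hat{\mathbf M}^{-1}\|.
$$
The top row of $\hat{\mathbf M}$ is the coordinate vector $\partial^{\boldsymbol\alpha^0}\boldsymbol\phi(\mathbf 0)^T$, and its product with $\hat{\mathbf M}^{-1}$ is the top row of the identity. Hence $\|\hat{\mathbf M}^{-1}\|\ge1$ and $K\ge\sqrt3$. Because $(2-\sqrt2)\sqrt3>1$, this gives
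$$
\sqrt2\,K+1\le2K. \tag{3}
$$

## 4 Error Analysis

**Definition 1.** A quadratic model $m$ is *fully quadratic* on $\mathcal B(\mathbf y^0,\Delta)$ with constants $\kappa_{\rm eh},\kappa_{\rm eg},\kappa_{\rm ef}$ if, at every point of that ball,
$$
\|\nabla^2m-\nabla^2f\|\le\kappa_{\rm eh}\Delta,\qquad \|\nabla m-\nabla f\|\le\kappa_{\rm eg}\Delta^2,\qquad |m-f|\le\kappa_{\rm ef}\Delta^3.
$$

The definition in [6] also asks that $\nabla^2m$ be Lipschitz, which is automatic for a quadratic. Our one analytic tool is the following standard estimate.

**Proposition 2.** *If $\nabla^2w$ is $1$-Lipschitz on $\mathcal B(\mathbf 0,\rho)$, then*
$$
\begin{aligned}
\|\nabla^2w\|_\rho&\le\|\nabla^2w(\mathbf 0)\|+\rho,\\
\|\nabla w\|_\rho&\le\|\nabla w(\mathbf 0)\|+\rho\,\|\nabla^2w\|_\rho,\\
\|w\|_\rho&\le|w(\mathbf 0)|+\rho\,\|\nabla w\|_\rho.
\end{aligned}
$$

*Proof.* The first line follows from the Lipschitz condition. The other two are the mean value inequality on segments from the origin. ∎

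**Theorem 3.** *Let Assumption 1 hold, let $D$ be poised, and let $\Delta(Y)\le\Delta$. Then the Birkhoff interpolation model $m$ is fully quadratic on $\mathcal B(\mathbf y^0,\Delta)$ with*
$$
\kappa_{\rm eh}=2KL,\qquad\kappa_{\rm eg}=3KL,\qquad\kappa_{\rm ef}=4KL.
$$

*Proof.* Put $\delta=\Delta(Y)$ and $R=\Delta/\delta\ge1$, and consider the normalized error
$$
u(\mathbf x)=\frac{(m-f)(\mathbf y^0+\delta\mathbf x)}{L\delta^3},\qquad\mathbf x\in\mathcal B(\mathbf 0,R).
$$
Since $\nabla^2m$ is constant, $\nabla^2u$ is $1$-Lipschitz. By (2), $\partial^{\boldsymbol\alpha^i}u(\hat{\mathbf y}^i)=0$ for all $i$.

*The error at the center.* Let $p=\mathbf v^T\boldsymbol\phi$ be the quadratic with the same value, gradient, and Hessian as $u$ at $\mathbf 0$. By Proposition 2 with $w=p-u$ and $\rho=1$, the function $p-u$ and its first and second partial derivatives are bounded by $1$ on the unit ball. Therefore
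$$
|(\hat{\mathbf M}\mathbf v)_i|=|\partial^{\boldsymbol\alpha^i}p(\hat{\mathbf y}^i)|=|\partial^{\boldsymbol\alpha^i}(p-u)(\hat{\mathbf y}^i)|\le1,\qquad i=0,\dots,q. \tag{4}
$$
Thus $\|\mathbf v\|\le\|\hat{\mathbf M}^{-1}\|\sqrt{q+1}=K$, and (1) gives
$$
|u(\mathbf 0)|\le K,\qquad\|\nabla u(\mathbf 0)\|\le K,\qquad\|\nabla^2u(\mathbf 0)\|\le\sqrt2\,K. \tag{5}
$$

*The error on the trust region.* Apply Proposition 2 with $w=u$ and $\rho=R$. By (5), (3), and $R\ge1$,
$$
\begin{aligned}
\|\nabla^2u\|_R&\le\sqrt2\,K+R\le2KR,\\
\|\nabla u\|_R&\le K+2KR^2\le3KR^2,\\
\|u\|_R&\le K+3KR^3\le4KR^3.
\end{aligned}
$$
Multiplying these lines by $L\delta$, $L\delta^2$, and $L\delta^3$, respectively, gives the three bounds, since $\delta R=\Delta$. ∎

Theorem 3 contains [6, Theorem 12]. Indeed, let $S=(\tfrac94n_0+4n_1+4n_2)^{1/2}$. Then $S\ge\tfrac32\sqrt{q+1}$, so $S\|\hat{\mathbf M}^{-1}\|\ge\tfrac32K$. The constants $\kappa_{\rm eh}$, $\kappa_{\rm eg}$, and $\kappa_{\rm ef}$ stated in [6] are the left-hand sides of
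$$
\begin{aligned}
\sqrt2\,S\,\|\hat{\mathbf M}^{-1}\|\,L&>2.1\,KL,\\
(1+\sqrt2)\,S\,\|\hat{\mathbf M}^{-1}\|\,L&>3.6\,KL,\\
\Big(\tfrac43+2(1+2\sqrt2)\,S\,\|\hat{\mathbf M}^{-1}\|\Big)L&>11.4\,KL,
\end{aligned}
$$
and each exceeds its counterpart in Theorem 3.

The proof in [6] bounds the distance from the evaluation point to $\mathbf y^0$ by $\Delta(Y)$, so as written it treats the ball $\mathcal B(\mathbf y^0,\Delta(Y))$. The argument above covers the whole stated range $\Delta\ge\Delta(Y)$.

We can also express the bounds through the poisedness constant, as in [6, Corollary 13]. Let $\lambda_i$ be the quadratic for which $\partial^{\boldsymbol\alpha^j}\lambda_i(\hat{\mathbf y}^j)$ is $1$ when $j=i$ and $0$ otherwise. In [6], the data always include $(\mathbf y^0,\mathbf 0)$, and $\Lambda$-poisedness in $\mathcal B(\mathbf y^0,\Delta(Y))$ implies that $|\lambda_i|\le\Lambda$ on the unit ball. The next proof passes from values to derivatives in the manner of [8].

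**Corollary 4.** *In the setting of Theorem 3, suppose that $(\mathbf y^0,\mathbf 0)\in D$ and that $|\lambda_i|\le\Lambda$ on $\mathcal B(\mathbf 0,1)$ for all $i$. Then the conclusion also holds with $K$ replaced by $K'=\sqrt2\,(q+1)\Lambda$.*

*Proof.* Keep $u$, $p$, and $\mathbf v$ as above. By poisedness, $p=\sum_i(\hat{\mathbf M}\mathbf v)_i\lambda_i$, so (4) gives $|p|\le(q+1)\Lambda$ on the unit ball. Since $p(\mathbf 0)=u(\mathbf 0)=0$, every unit vector $\mathbf z$ satisfies
$$
2\nabla u(\mathbf 0)^T\mathbf z=p(\mathbf z)-p(-\mathbf z),\qquad\mathbf z^T\nabla^2u(\mathbf 0)\,\mathbf z=p(\mathbf z)+p(-\mathbf z).
$$
Hence (5) holds with $K'$. The polynomial $\lambda_i$ belonging to $(\mathbf y^0,\mathbf 0)$ equals $1$ at the origin, so $\Lambda\ge1$ and (3) also holds with $K'$. The last step of the proof of Theorem 3 now applies unchanged. ∎

These constants are of order $(q+1)\Lambda L$. Those obtained in [6] are of order $(q+1)^{3/2}\Lambda L$.

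## 5 An Example

The estimate (4) bounds every entry by $1$, whatever the order of the derivative. The following example, which is not needed for Theorem 3, shows that in the worst case our bounds lose only an absolute factor.

**Proposition 5.** *There is an absolute constant $L$ with the following property. For every $n$, there are poised data with $\Delta(Y)=\Delta=1$ and $\|\hat{\mathbf M}^{-1}\|=1$, and a function $f$ satisfying Assumption 1 with this $L$, such that all three errors in Definition 1 are at least $K/4$ at some point of the trust region.*

*Proof.* Prescribe the value and the gradient at $\mathbf y^0=\mathbf 0$. For each $\boldsymbol\alpha$ with $|\boldsymbol\alpha|=2$, prescribe $\partial^{\boldsymbol\alpha}$ at the unit vector $\mathbf y^{\boldsymbol\alpha}=\boldsymbol\alpha/\|\boldsymbol\alpha\|$. Then $\hat{\mathbf M}$ is a permutation matrix, and $K=\sqrt{q+1}\le2n$.

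Fix a smooth function $\psi$ of one variable that equals $1$ near $0$ and vanishes on $[1/9,\infty)$, and let
$$
f(\mathbf x)=\sum_{|\boldsymbol\alpha|=2}\psi\big(\|\mathbf x-\mathbf y^{\boldsymbol\alpha}\|^2\big)\,\frac{(\mathbf x-\mathbf y^{\boldsymbol\alpha})^{\boldsymbol\alpha}}{\boldsymbol\alpha!}.
$$
Distinct points $\mathbf y^{\boldsymbol\alpha}$ have inner product at most $1/\sqrt2$, so they are more than $2/3$ apart and the summands have disjoint supports. On the unit ball, the functions $\|\mathbf z\|^2$ and $\mathbf z^{\boldsymbol\alpha}/\boldsymbol\alpha!$ and all their iterated derivatives along unit vectors are bounded by $2$. By the chain and product rules, the third derivatives of $f$ along unit vectors are bounded by a constant $L$ that depends only on $\psi$. Thus Assumption 1 holds.

The function $f$ vanishes near $\mathbf 0$, and $\partial^{\boldsymbol\alpha}f(\mathbf y^{\boldsymbol\alpha})=1$ whenever $|\boldsymbol\alpha|=2$. Hence $m(\mathbf x)=\frac12(x_1+\dots+x_n)^2$. The function $f$ also vanishes near the unit vector $-(1,\dots,1)/\sqrt n$. At that point, the errors in value, gradient, and Hessian are $n/2$, $n$, and $n$, each of which is at least $K/4$. ∎

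## 6 Conclusions

We have derived the accuracy of Birkhoff interpolation models from two facts about the error $m-f$: its Hessian is Lipschitz, and its interpolation data vanish. The pattern of available derivatives enters the bounds only through $\|\hat{\mathbf M}^{-1}\|$. Theorem 3 can replace [6, Theorem 12] wherever that result is used. By Proposition 5, improving the order of the factor $\sqrt{q+1}$ would require further assumptions on the data or on $f$.

## References

[1] J. H. Bramble and S. R. Hilbert, *Bounds for a class of linear functionals with applications to Hermite interpolation*, Numer. Math., 16 (1971), pp. 362–369.

[2] A. Chaudhry and K. Scheinberg, *On complexity of model-based derivative-free methods*, arXiv:2510.14935, 2025.

[3] Y. Chen, W. Hare, and L. Roberts, *Accuracy and relationships of quadratic models in derivative-free optimization*, arXiv:2605.12819, 2026.

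[4] P. G. Ciarlet and P. A. Raviart, *General Lagrange and Hermite interpolation in $\mathbb R^n$ with applications to finite element methods*, Arch. Rational Mech. Anal., 46 (1972), pp. 177–199.

[5] A. R. Conn, K. Scheinberg, and L. N. Vicente, *Introduction to Derivative-Free Optimization*, SIAM, Philadelphia, 2009.

[6] J. Larson, M. Menickelly, and E. Toler, *Birkhoff interpolation models for optimization with some available derivatives*, arXiv:2605.28503, 2026.

[7] F. J. Narcowich, J. D. Ward, and H. Wendland, *Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting*, Math. Comp., 74 (2005), pp. 743–763.

[8] L. Roberts, *Introduction to interpolation-based optimization*, arXiv:2510.04473, 2025.
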